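# A Converse to the Comparison Inequality for Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer showed that, among $[0,1]$-valued sequences with prescribed conditional means, independent Bernoulli variables maximize the expectation of every convex function. We determine how far this reduction to independence can be improved. For bounded increments we prove a dichotomy. Either one admissible distribution dominates all the possible conditional distributions in convex order, or some convex function separates a martingale from all admissible independent sequences, with exponentially small error.

As a consequence, increments in $[0,1]$ with conditional mean $b$ and conditional variance at most $\sigma^2$ require independent variables of variance exactly $\sigma^2\big(1+\frac12\ln\frac{b(1-b)}{\sigma^2}\big)$. For $n$ unbounded increments the variance must grow by the factor $(\frac12+o(1))\ln n$. For $d$ interdependent martingales the range must grow by a factor of order $\sqrt d$.

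**Index Terms.** Martingales, comparison inequalities, convex order, Bernstein's inequality, lower bounds.

## I. Introduction

A common way to analyze a martingale is to show that it behaves no worse than a sum of independent variables. A particularly general statement of this kind was given by Seldin et al. [1, Lemma 1], extending a result of Maurer [2]. Write $X_1^i:=(X_1,\dots,X_i)$. If $X_i\in[0,1]$ and $\mathbb E[X_i|X_1^{i-1}]=b$, then for every convex $f$
$$
\mathbb E[f(X_1^n)]\le \mathbb E[f(Y_1^n)], \tag{1}
$$
where the $Y_i$ are independent Bernoulli variables with bias $b$.

The other results of [1] treat martingales with small conditional variances and sets of interdependent martingales. Inequality (1) covers neither feature, and we ask whether it can be made to. Let $\mathcal P$ and $\mathcal Q$ be classes of zero-mean distributions, and let $Z_1^n$ have conditional distributions in $\mathcal P$. When is it true that for every convex $f$
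$$
\mathbb E[f(Z_1^n)]\le\sup\big\{\mathbb E[f(Y_1^n)] : Y_i\text{ independent with distributions in }\mathcal Q\big\}\,? \tag{2}
$$

This is a permissive form of the question. The distributions of the $Y_i$ may differ from each other and may be tailored to $f$ and to the martingale. For $\mathcal Q=\mathcal P$, inequality (2) is trivial when $n=1$. It also holds for exponential functions of the sum, which is why Hoeffding's and Bernstein's inequalities extend to martingales without loss.

We show that this freedom is of no help for general convex functions. Inequality (2) holds for all $n$ only when a single distribution in $\mathcal Q$ works for all $f$, all rounds, and all martingales. This turns the search for the best comparison inequality into a one-step problem, which can often be solved exactly.

The idea of the proof is as follows. If no single distribution works, there are finitely many convex tests, each with a best response in $\mathcal P$, such that no member of $\mathcal Q$ does as well on average over the tests. We build $f$ from maxima over the paths of trees. The part of a path chosen so far determines the rounds in which a test is applied next. A martingale knows its path and can respond to the test.

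The difficulty is that the maximum is taken in hindsight, so it can also select a path that suits an independent sequence. We prevent this by assigning rounds to the nodes through a list-decodable code. Any independent sequence then suits only a few nodes. These nodes are determined before the sample is drawn, so a path earns almost nothing on its way to them.

## II. Main Results

We begin with the general converse and then derive sharp bounds for individual martingales and for sets of martingales. Proofs are deferred to the appendices. Convex functions are finite on the whole space throughout.

### A. The Converse Theorem

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\mathcal P,\mathcal Q$ be nonempty classes of zero-mean distributions on $\Omega$. Write $\langle\phi,\mu\rangle:=\int\phi\,d\mu$. The *convex order* $\mu\preceq\nu$ means that $\langle\phi,\mu\rangle\le\langle\phi,\nu\rangle$ for all convex $\phi$. We call $\nu$ a *majorant* of $\mathcal P$ if $\mu\preceq\nu$ for all $\mu\in\mathcal P$.

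A *$\mathcal P$-sequence* is a sequence $Z_1^n$ adapted to a filtration $(\mathcal F_i)$, such that the conditional distribution of $Z_i$ given $\mathcal F_{i-1}$ lies in $\mathcal P$ with probability 1. The following lemma is the standard mechanism behind (1); see, e.g., [5], [6].

**Lemma 1.** *Let $\nu$ be a compactly supported majorant of $\mathcal P$, and let $Y_1,\dots,Y_n$ be i.i.d. with distribution $\nu$. Then $\mathbb E[f(Z_1^n)]\le\mathbb E[f(Y_1^n)]$ for every $\mathcal P$-sequence $Z_1^n$ and every convex $f$.*

We say that $\mathcal P$ is *separated* from $\mathcal Q$ if there is $c>0$ with the following property. For every sufficiently large $n$ there are a convex $f\ge0$ and a $\mathcal P$-sequence $Z_1^n$, such that
$$
\mathbb P\big(f(Z_1^n)\ge1\big)\ge1-e^{-cn}\qquad\text{and}\qquad \mathbb E[f(Y_1^n)]\le e^{-cn} \tag{3}
$$
for all independent $Y_1,\dots,Y_n$ with distributions in $\mathcal Q$.

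**Theorem 2 (Converse to the Comparison Inequality).** *Assume that $\mathcal Q$ is convex and weakly closed. If $\mathcal Q$ contains no majorant of $\mathcal P$, then $\mathcal P$ is separated from $\mathcal Q$. In particular, (2) holds for all $n$, all convex $f$, and all $\mathcal P$-sequences if and only if $\mathcal Q$ contains a majorant of $\mathcal P$.*

Separation shows that (2) cannot be repaired by a subexponential factor, such as the factor $n+1$ that PAC-Bayesian analysis routinely absorbs. By Markov's inequality, it also gives a convex set $\{f<1\}$ that contains every admissible independent sample with probability at least $1-e^{-cn}$. The same set contains the martingale sample with probability at most $e^{-cn}$.

### B. Sharp Bounds for Individual Martingales

Our first application is the optimal variance-sensitive form of (1).

**Corollary 3.** *Let $b\in(0,1)$ and $0<\sigma^2\le b(1-b)$. Let $\mathcal P$ consist of the zero-mean distributions on $[-b,1-b]$ with variance at most $\sigma^2$, and put*
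$$
\sigma_*^2:=\sigma^2\left(1+\frac12\ln\frac{b(1-b)}{\sigma^2}\right).
$$

1. *The conclusion of Lemma 1 holds with a zero-mean distribution $\nu$ on $[-b,1-b]$ of variance $\sigma_*^2$.*
2. *For every $0\le s<\sigma_*$ and every $K\ge1$, the class $\mathcal P$ is separated from the class of zero-mean distributions on $[-K,K]$ with variance at most $s^2$.*

We have $\sigma_*=\sigma$ only when $\sigma^2=b(1-b)$, in which case the variance assumption is vacuous and we recover (1). Thus (1) is the only lossless member of this family.

Next we drop the bound on the range and fix the sample size. Let $C_n$ be the infimum of all $C$ such that
$$
\mathbb E[f(Z_1^n)]\le\sup\big\{\mathbb E[f(Y_1^n)] : Y_i\text{ independent},\ \mathbb E[Y_i]=0,\ \mathbb E[Y_i^2]\le C^2\big\} \tag{4}
$$
for every convex $f$ and every real martingale difference sequence with $\mathbb E[Z_i^2|Z_1^{i-1}]\le1$.

**Theorem 4.** *As $n\to\infty$,*
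$$
\sqrt{\tfrac12\ln n}-O\big((\ln\ln n)^2\big)\;\le\; C_n\;\le\;\sqrt{\tfrac12\ln n}+6 .
$$
*The upper bound holds for every $n$. The lower bound is achieved with $f(z)=\max_{h\in\mathcal H}|\sum_ih_iz_i|$ for a finite set $\mathcal H\subset\mathbb R^n$, and with increments that are conditionally two-valued and have conditional variance exactly 1.*

In the notation of [1], put $\bar M_n(h):=\sum_ih_iZ_i$. Then $f(Z_1^n)=\sup_\rho|\langle\bar M_n,\rho\rangle|$, where $\rho$ ranges over the distributions on $\mathcal H$. So the expected largest weighted average of these martingales exceeds, by the factor $(1-o(1))\sqrt{\frac12\ln n}$, what any independent increments with the same variances can produce.

### C. Sharp Bounds for Sets of Martingales

Now consider $d$ interdependent martingales with increments in $[-1,1]$. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$ be uniform on $\{-1,1\}^d$, and put
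$$
\kappa_d:=\frac{d}{\mathbb E|\varepsilon_1+\dots+\varepsilon_d|}=(1+o(1))\sqrt{\frac{\pi d}{2}} .
$$
A distribution is *symmetric* if it is invariant under $z\mapsto-z$.

**Corollary 5.** *Let $\mathcal P$ be the class of symmetric distributions on $[-1,1]^d$.*

1. *The conclusion of Lemma 1 holds with $Y_i$ distributed as $\kappa_d\,\varepsilon$. For the class of all zero-mean distributions on $[-1,1]^d$, it holds with $2\kappa_d\,\varepsilon$.*
2. *For every $0\le K<\kappa_d$, the class $\mathcal P$ is separated from the class of all zero-mean distributions on $[-K,K]^d$.*

In part 2 the coordinates of each $Y_i$ may depend on each other arbitrarily. Since $\kappa_2=2$, a lossless comparison is already impossible for two martingales.

## III. Comparison with Known Results

We first recall the known positive results and then discuss earlier gaps between adaptive and independent sampling.

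### A. Background

For special functions of the sum, a variance bound can be passed to independent variables without loss. Hoeffding's argument [3] does this for exponentials, and Bentkus [4] does it for the functions $(\sum_iz_i-t)_+^2$. The extremal variables are i.i.d. and two-valued.

Results for all convex functions proceed by finding a majorant. Davis and Power [6] find the sharp Gaussian majorant under a sub-Gaussian tail bound and extend it to martingales as in Lemma 1. Khribch and Chérief-Abdellatif [7] study majorants under Bernstein moment conditions and under tail envelopes. Under range and variance constraints, the least majorant is known in actuarial mathematics as the stop-loss maximal distribution [8]. We use it in the following form, proved for completeness in Appendix C.

**Lemma 6.** *Let $\alpha,\beta>0$ and $\alpha\beta\ge1$. The class of zero-mean distributions on $[-\alpha,\beta]$ with variance at most 1 has a majorant $\nu_*$ on $[-\alpha,\beta]$ with variance $1+\frac12\ln(\alpha\beta)$. Every majorant $\nu$ of the class satisfies $\nu_*\preceq\nu$.*

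### B. Comparison

*Optimality of majorants.* Lemma 6 says that $\nu_*$ is optimal when one distribution must serve all convex functions at once. This is a statement about $n=1$, and it gives no lower bound for (2). Theorem 2 supplies that lower bound, for every class with bounded support.

*Decoupling.* The decoupled tangent sequence [9] of a $\mathcal P$-sequence is a particular mixture of independent sequences with distributions in $\mathcal P$. Garling [10] showed that in general normed spaces a martingale can be much larger than its decoupled version. Failure of this one mixture does not imply failure of (2). For example, increments that are conditionally either zero or a random sign always satisfy (2) with $\mathcal Q=\mathcal P$, by Lemma 1. Our lower bounds apply to all mixtures.

*Adaptivity gaps.* Xin and Goldberg [11] give inventory problems with prescribed support, mean, and variance in which the worst cases over independent and over adaptive demands differ. Gupta, Nagarajan, and Singla [12] prove an unbounded adaptivity gap in stochastic probing for maxima of linear functions. There the adaptive choice is which variables to observe. We are not aware of an earlier characterization of (2), or of a lower bound on $C_n$ that grows with $n$.

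Maxima over the paths of a tree are a familiar source of examples for both decoupling and probing, and we borrow this device. Lemma 7 below is the Johnson bound of coding theory [13], applied to a random code.

## IV. Discussion

For bounded increments and a closed convex comparison class, a reduction to independent variables that is valid for all convex functions is equivalent to a one-step domination. We computed its exact price under range and variance constraints, its asymptotic price under variance constraints alone, and its exact price for sets of conditionally symmetric martingales. For sets of martingales without symmetry, Corollary 5 leaves a factor of 2 undetermined.

The PAC-Bayesian inequalities of [1] avoid these losses because of the order of the steps in their proofs. The change of measure comes first, and it leaves a moment generating function of one martingale at a time. Corollary 5 shows that a general comparison applied first, to the whole set of martingales, would have to lose a factor that grows with the size of the set.

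## Appendix A. Proof of the Converse Theorem

We use Hoeffding's inequality [3]: the average of $m$ independent variables with values in an interval of length $l$ exceeds its mean by more than $\epsilon$ with probability at most $e^{-2m\epsilon^2/l^2}$. The same holds for downward deviations. We write $\operatorname{av}_Ax:=|A|^{-1}\sum_{i\in A}x_i$, and abbreviate $Z_1^n,Y_1^n$ to $Z,Y$.

**Lemma 7.** *Let $q\ge2$ and $m\ge1$ be integers, let $|B|=qm$, and let $M\le e^{m/(4q^6)}$. There are subsets $A_1,\dots,A_M$ of $B$, each of size $m$, such that:*

1. *$|A_v\cap A_{v'}|\le 2m/q$ for $v\ne v'$.*
2. *For every $x\in[-1,1]^B$, fewer than $2q^3$ indices $v$ satisfy $\operatorname{av}_{A_v}x>\operatorname{av}_Bx+1/q$.*

*Proof.* Split $B$ into $m$ groups of size $q$. Let each set take one uniformly random element from each group, all choices being independent. By Hoeffding's inequality, a given pair of sets violates
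$$
|A_v\cap A_{v'}|\le m\left(\frac1q+\frac1{2q^3}\right)
$$
with probability at most $e^{-m/(2q^6)}$. By a union bound, some choice has no violations. Fix it. Part 1 follows.

Use the inner product $(x,y):=\frac1{qm}\sum_{i\in B}x_iy_i$, and put $e_v:=q\mathbf 1_{A_v}-\mathbf 1$. Then
$$
(e_v,x)=\operatorname{av}_{A_v}x-\operatorname{av}_Bx,\qquad (e_v,e_{v'})=\frac qm|A_v\cap A_{v'}|-1 .
$$
The last expression equals $q-1$ for $v=v'$ and is at most $1/(2q^2)$ otherwise. Suppose that $D\ge1$ indices satisfy $(e_v,x)>1/q$. Summing over them and applying the Cauchy–Schwarz inequality gives $D^2/q^2<Dq+D^2/(2q^2)$. Hence $D<2q^3$. ∎

### The construction

The following construction is used for both Theorem 2 and Theorem 4. Its ingredients are:

- zero-mean distributions $\mu_1,\dots,\mu_L$ on $\mathbb R^d$;
- consecutive disjoint blocks of rounds $B_1,\dots,B_k\subset\{1,\dots,n\}$, with $|B_a|=qm_a$;
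- for each $j\le L$ and $a\le k$, a finite nonempty set $U_{j,a}$ of affine functions on $(\mathbb R^d)^{m_a}$.

For each $j$ we form a tree. Its nodes of level $a\in\{1,\dots,k+1\}$ are the tuples $v=(j,u_1,\dots,u_{a-1})$ with $u_{a'}\in U_{j,a'}$. We write $a(v)$ for the level of $v$, and $N_{j,a}:=\prod_{a'<a}|U_{j,a'}|$ for the number of nodes of level $a$. We require that
$$
\ln\sum_{j=1}^LN_{j,a}\le\frac{m_a}{4q^6}\qquad\text{for all }a\le k. \tag{5}
$$
One application of Lemma 7 for each $a\le k$ then assigns sets $A_v\subset B_a$ to the level-$a$ nodes of all the trees.

Let $z_A$ be the subsequence of $z=(z_1,\dots,z_n)$ indexed by $A$. For $v=(j,u_1,\dots,u_{a-1})$ with ancestors $v_1,\dots,v_{a-1}$, listed from the root, define
$$
\ell_v(z):=\sum_{a'<a}u_{a'}\big(z_{A_{v_{a'}}}\big),\qquad g_v(z):=\max_{u\in U_{j,a}}u(z_{A_v})\quad(a\le k).
$$
Thus $\ell_v$ is the amount earned on the way to $v$, and $g_v$ is the most that can be earned at $v$. Finally, define the convex function
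$$
F_j(z):=\max\{\ell_v(z): v\text{ is a node of level }k+1\text{ in tree }j\}.
$$

**Lemma 8.** *There are a $\{\mu_1,\dots,\mu_L\}$-sequence $Z$ and random nodes $v(j,a)$, of level $a$ in tree $j$, with the following properties.*

1. *The node $v(j,a)$ is determined by the rounds before $B_a$.*
2. *Given those rounds, the $Z_i$ with $i\in B_a$ are independent. All but at most $2Lm_a/q$ of those with $i\in A_{v(j,a)}$ have distribution $\mu_j$.*
3. *$F_j(Z)\ge\sum_{a\le k}g_{v(j,a)}(Z)$.*

*Proof.* Let $v(j,1)$ be the root of tree $j$. Given the past, draw the variables of block $a$ independently. If round $i$ lies in $A_{v(j,a)}$ for exactly one $j$, use $\mu_j$. In all other rounds, including those outside the blocks, use $\mu_1$. After the block, obtain $v(j,a+1)$ by appending to $v(j,a)$ a function that attains the maximum in $g_{v(j,a)}(Z)$, breaking ties by a fixed rule. Parts 1 and 3 hold by construction, and part 2 follows from part 1 of Lemma 7. ∎

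**Lemma 9.** *Fix $j$ and $z$. Let $E$ be a set of nodes of tree $j$, of levels at most $k$, that contains the root. Suppose that $g_v(z)\le G_{a(v)}$ for all other nodes $v$ of this tree with $a(v)\le k$. Then*
$$
F_j(z)\le\max_{v\in E}\Big(\ell_v(z)+g_v(z)+\sum_{a(v)<a\le k}G_a\Big).
$$

*Proof.* Take a path that attains $F_j(z)$, and split its sum at the last node of the path that belongs to $E$. ∎

### Proof of Theorem 2

*Step 1: choice of the tests.* For each $\nu\in\mathcal Q$ there are $\mu\in\mathcal P$ and a convex $\phi$ with $\langle\phi,\mu\rangle>\langle\phi,\nu\rangle$. By uniform approximation on $\Omega$, we may take $\phi$ to be a maximum of finitely many affine functions. The strict inequality persists in a weak neighborhood of $\nu$, and $\mathcal Q$ is weakly compact. Hence there are finitely many pairs $(\mu_j,\phi_j)$, $j\le L$, such that the compact convex set
$$
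\Big\{\big(\langle\phi_j,\mu_j\rangle-\langle\phi_j,\nu\rangle\big)_{j\le L}:\nu\in\mathcal Q\Big\}
$$
is disjoint from $(-\infty,0]^L$. Strict separation gives a linear functional with nonnegative coefficients whose minimum over this set is positive. Absorbing the coefficients into the $\phi_j$, we obtain
$$
\alpha:=\frac1L\sum_j\langle\phi_j,\mu_j\rangle\;>\;\beta:=\max_{\nu\in\mathcal Q}\frac1L\sum_j\langle\phi_j,\nu\rangle .
$$
After subtracting constants and rescaling by a common factor, we may assume that $\phi_j(0)=0$ and that all the affine pieces take values in $[-1,1]$ on $\Omega$. Jensen's inequality gives $\beta\ge0$. Let $P\ge2$ bound the number of pieces of each $\phi_j$.

*Step 2: parameters.* Fix integers $q=k\ge2$ and $R$ with
$$
\frac{4L+5}q\le\alpha-\beta,\qquad R\ge1+8q^6\ln P .
$$
Put $m:=\lfloor n/(qR^k)\rfloor$ and $m_a:=mR^{a-1}$, so that the blocks fit into $n$ rounds. Let $U_{j,a}$ consist of all functions $m_a^{-1}\sum_{i\le m_a}\chi_i(z_i)$ in which every $\chi_i$ is an affine piece of $\phi_j$. For a node $v$ of tree $j$ we then have
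$$
g_v(z)=\frac1{|A_v|}\sum_{i\in A_v}\phi_j(z_i).
$$
Since $\ln N_{j,a}\le m_a\ln P/(R-1)\le m_a/(8q^6)$, condition (5) holds for large $n$. Put $F:=\frac1{kL}\sum_jF_j$.

*Step 3: the martingale.* Take $Z$ from Lemma 8. Given the rounds before $B_a$, the quantity $g_{v(j,a)}(Z)$ is an average of $m_a$ independent variables in $[-1,1]$. Its mean is at least $\langle\phi_j,\mu_j\rangle-4L/q$. By Hoeffding's inequality, with probability at least $1-kLe^{-m/(2q^2)}$,
$$
F(Z)\ge\alpha-\frac{4L+1}q\ge\beta+\frac4q. \tag{6}
$$

*Step 4: independent sequences.* Let the $Y_i$ be independent with distributions in $\mathcal Q$. Put $x_{j,i}:=\mathbb E[\phi_j(Y_i)]\in[0,1]$ and $\bar x_{j,a}:=\operatorname{av}_{B_a}x_j$. By the definition of $\beta$, we have $\frac1L\sum_j\bar x_{j,a}\le\beta$.

Let $E_j$ consist of the root of tree $j$ and of its nodes with $\operatorname{av}_{A_v}x_j>\bar x_{j,a(v)}+1/q$. This set is deterministic, and $|E_j|\le2kq^3$ by Lemma 7. Consider two events.

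- For every $j$ and every node $v$ of tree $j$ of level at most $k$, we have $g_v(Y)\le\operatorname{av}_{A_v}x_j+1/q$. By Hoeffding's inequality and (5), this fails with probability at most $\sum_ae^{m_a/(4q^6)-m_a/(2q^2)}\le ke^{-m/(4q^2)}$.
- For every $j$ and $v\in E_j$, each summand of $\ell_v(Y)$ is at most $1/q$. Each summand is an average of independent variables $\chi_i(Y_i)\in[-1,1]$ with means $\chi_i(0)\le\phi_j(0)=0$. So this fails with probability at most $2Lk^2q^3e^{-m/(2q^2)}$.

When both events occur, apply Lemma 9 with $G_a=\bar x_{j,a}+2/q$. Since $g_v(Y)\le1$ and $G_a\ge1/q$, it gives $F_j(Y)\le1+\sum_a(\bar x_{j,a}+2/q)$. Therefore
$$
F(Y)\le\frac1k+\beta+\frac2q=\beta+\frac3q. \tag{7}
$$

*Step 5: conclusion.* Let $f:=(qF-q\beta-3)_+$. This function is convex, and it is at most $q$ on $\Omega^n$. We have $f(Z)\ge1$ under (6) and $f(Y)=0$ under (7). The constants $L,k,q,R$ depend on neither $n$ nor $Y$, and $m$ grows linearly with $n$. This proves (3). The last assertion of the theorem follows from (3) and Lemma 1. ∎

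## Appendix B. Proofs of the Sharp Bounds

### Proof of Corollary 3

Rescale by $1/\sigma$ and apply Lemma 6 with $\alpha=b/\sigma$ and $\beta=(1-b)/\sigma$. It shows that $\mathcal P$ has a majorant on $[-b,1-b]$ of variance $\sigma_*^2$, and that no majorant has smaller variance. Part 1 follows from Lemma 1. The comparison class in part 2 is convex and weakly closed, so Theorem 2 applies. ∎

### Proof of the upper bound in Theorem 4

Call an integrable random vector *$C$-dominated* if it satisfies (4), in place of $Z_1^n$, for all convex $f$. If $V$ is $C$-dominated and $V'$ is $C'$-dominated, with $C,C'>0$, then $V+V'$ is $(C+C')$-dominated. Indeed, with $\lambda=C/(C+C')$,
$$
f(V+V')\le\lambda f(V/\lambda)+(1-\lambda)f\big(V'/(1-\lambda)\big).
$$

Let $K:=\sqrt{8n}$ and $J_i:=Z_i\mathbf 1\{|Z_i|>K\}$. Write $Z=Z'+Z''$, where $Z_i'':=J_i-\mathbb E[J_i|Z_1^{i-1}]$. Then $Z_i'$ is the conditionally centered version of $Z_i\mathbf 1\{|Z_i|\le K\}$. It lies in $[-2K,2K]$ and has conditional variance at most 1. By Lemmas 1 and 6, $Z'$ is dominated with constant
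$$
\sqrt{1+\tfrac12\ln(32n)}\le\sqrt{\tfrac12\ln n}+2 .
$$
It remains to show that $Z''$ is 4-dominated.

Given $Z$, draw $\tilde J_1,\dots,\tilde J_n$ independently, with $\tilde J_i$ following the conditional distribution of $J_i$ given $Z_1^{i-1}$. Put $D:=J-\tilde J$. Since $Z''=\mathbb E[D|Z]$, by Jensen's inequality it suffices to dominate $D$.

Given $(Z_1^{i-1},\tilde J_1^{i-1})$, the variables $J_i$ and $\tilde J_i$ are i.i.d. So, conditionally, $D_i$ is symmetric, has second moment at most 2, and is nonzero with probability at most $2/K^2=1/(4n)$. Write $D=\sum_{t=1}^nD^{(t)}$, where
$$
D^{(t)}_i:=D_i\,\mathbf 1\{\text{exactly }t-1\text{ of }D_1,\dots,D_{i-1}\text{ are nonzero}\}.
$$
The event in the indicator has probability at most $\binom n{t-1}(4n)^{1-t}\le4^{1-t}$.

Fix $t$ and put $V:=D^{(t)}$. This vector has at most one nonzero coordinate. Each $V_i$ is symmetric, with $\mathbb E[V_i^2]\le2\cdot4^{1-t}$ and $p_i:=\mathbb P(V_i\ne0)\le1/(4n)$. Define independent symmetric variables $Y_i$ by
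$$
\mathbb P(Y_i\in S):=\frac{\mathbb P(V_i\in S)}{1-p_1-\dots-p_{i-1}}\qquad\text{for Borel }S\subset\mathbb R\setminus\{0\},
$$
with the remaining mass at zero. The denominator is at least $3/4$, so $\mathbb E[Y_i^2]\le4^{2-t}$.

By telescoping, $\mathbb P(Y_1=\dots=Y_{i-1}=0)=1-p_1-\dots-p_{i-1}$. Hence the vector $\hat V$ that keeps only the first nonzero coordinate of $Y$ has the same distribution as $V$. Also $\mathbb E[Y|\hat V]=\hat V$, because the later coordinates are independent and have zero mean. By Jensen's inequality, $V$ is $2^{2-t}$-dominated. Summing over $t$ shows that $D$ is 4-dominated. ∎

### Proof of the lower bound in Theorem 4

We use the construction of Appendix A, with one tree for each sign and scale of a jump. Throughout the proof $n$ is sufficiently large.

*Step 1: parameters.* Put
$$
\Lambda:=\ln n,\qquad\theta:=(2\Lambda)^{-1/2},\qquad q:=\lceil\Lambda^3\rceil,\qquad w_a:=(1+\theta/2)^{a-1}.
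$$
Let $k$ be the least integer with $w_k\ge\Lambda$, and let $w:=\sum_{a\le k}w_a$. Then $k=O(\sqrt\Lambda\ln\Lambda)$, $w_k\le2\Lambda$, and
$$
2w_a=2+\theta\sum_{a'<a}w_{a'}. \tag{8}
$$
Take $m_1:=\lfloor nq^{-8k}\rfloor$ and $m_a:=m_1q^{8(a-1)}$. The blocks fit into $n$ rounds, and $\ln m_1=\Lambda-O(\sqrt\Lambda\ln^2\Lambda)$.

Let $r_t:=qe^{t/\Lambda}$, and let $T$ be the largest integer with $r_T^2\le m_1/q^5$. The trees are indexed by the pairs $j=(s,r)$ with $s\in\{-1,1\}$ and $r\in\{r_1,\dots,r_T\}$. Thus $L=2T\le\Lambda^2$, and
$$
W:=T(1-e^{-1/\Lambda})=\tfrac12\Lambda-O(\sqrt\Lambda\ln^2\Lambda). \tag{9}
$$

For $j=(s,r)$, let $\mu_j$ put mass $1/(1+r^2)$ at $sr$ and the rest at $-s/r$. It has mean 0 and variance 1. Let $U_{j,a}$ consist of the linear functions
$$
u_S(z):=w_a\frac{sr}{m_a}\sum_{i\in S}z_i,\qquad S\subset\{1,\dots,m_a\},\quad|S|\le m_a/r^2 .
$$
There are at most $n^{m_a/r^2}$ of them. Hence $\ln N_{j,a}\le2\Lambda m_a/(q^8r^2)\le m_a/(q^7r^2)$, which implies (5). Since $m_a/r^2\ge q^5$, it also implies
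$$
\ln(2N_{j,a})\le\frac{m_a}{q^4r^2}. \tag{10}
$$

Put $F:=\frac1{Lw}\sum_jF_j$. This is a maximum of finitely many linear functions, so $f(z):=\max\{F(z),F(-z)\}$ has the form stated in the theorem.

*Step 2: the martingale.* Take $Z$ from Lemma 8. Fix $j=(s,r)$ and $a$, and condition on the rounds before $B_a$. Let $\xi$ count the rounds of $A_{v(j,a)}$ that have distribution $\mu_j$ and take the value $sr$. It is binomial, with
$$
\Big(1-\frac{2L}q\Big)\frac{m_a}{1+r^2}\le\mathbb E[\xi]\le\frac{m_a}{r^2}.
$$
Choosing $S$ among these rounds gives
$$
\frac{g_{v(j,a)}(Z)}{w_a}\ge\frac{r^2}{m_a}\min\Big\{\xi,\Big\lfloor\frac{m_a}{r^2}\Big\rfloor\Big\}\ge\frac{r^2}{m_a}\big(\mathbb E[\xi]-|\xi-\mathbb E[\xi]|-1\big).
$$
The expectation of the right-hand side is at least
$$
\Big(1-\frac{2L}q\Big)\frac{r^2}{1+r^2}-\frac r{\sqrt{m_a}}-\frac{r^2}{m_a}\ge1-\frac3\Lambda .
$$
Therefore
$$
\mathbb E[f(Z)]\ge\mathbb E[F(Z)]\ge1-3/\Lambda. \tag{11}
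$$

*Step 3: pointwise bounds.* For $j=(s,r)$ and $\tau>0$, define
$$
\psi_{j,\tau}(y):=r(sy-\tau r)_+\le\frac{y^2}{4\tau}. \tag{12}
$$
We have $sry\le\tau r^2+\psi_{j,\tau}(y)$ and $|S|\le m_a/r^2$. So every level-$a$ node $v$ of tree $j$ satisfies
$$
\frac{g_v(z)}{w_a}\le\tau+\frac1{m_a}\sum_{i\in A_v}\psi_{j,\tau}(z_i). \tag{13}
$$
For a given $y$, only one sign $s$ contributes to $\sum_j\psi_{j,\theta}(y)$. Using $r_t=(r_t-r_{t-1})/(1-e^{-1/\Lambda})$, we get
$$
\frac1L\sum_j\psi_{j,\theta}(y)\le\frac1{2W}\int_0^\infty(|y|-\theta r)_+\,dr=\frac{y^2}{4\theta W}. \tag{14}
$$

*Step 4: uniform deviations.* Let the $Y_i$ be independent, with $\mathbb E[Y_i]=0$ and $\mathbb E[Y_i^2]\le1$. For $\tau\in\{\theta,1\}$ put
$$
\Delta_{j,a,\tau}:=\max_v\Big(\frac1{m_a}\sum_{i\in A_v}\big(\psi_{j,\tau}(Y_i)-\mathbb E[\psi_{j,\tau}(Y_i)]\big)\Big)_+,
$$
where $v$ ranges over the level-$a$ nodes of tree $j$. We claim that
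$$
\mathbb E[\Delta_{j,a,\tau}]\le1/q. \tag{15}
$$

Split $\psi_{j,\tau}=\psi_{j,q^2}+\tilde\psi$. The first part contributes at most $m_a^{-1}\sum_{i\in B_a}\psi_{j,q^2}(Y_i)$. By (12), the expectation of this is at most $1/(4q)$.

The second part satisfies $0\le\tilde\psi(y)\le\min\{q^2r^2,r|y|\}$. Take $\lambda:=1/(q^2r^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E\Big[e^{\lambda(\tilde\psi(Y_i)-\mathbb E[\tilde\psi(Y_i)])}\Big]\le e^{\lambda^2r^2}.
$$
By Jensen's inequality, independence, and (10), the expected contribution of $\tilde\psi$ is at most
$$
\frac1{\lambda m_a}\ln\big(1+N_{j,a}e^{m_a\lambda^2r^2}\big)\le\frac{\ln(2N_{j,a})}{\lambda m_a}+\lambda r^2\le\frac2{q^2}.
$$
The two contributions together give (15).

*Step 5: independent sequences.* Put $x_{j,i}:=\mathbb E[\psi_{j,\theta}(Y_i)]\in[0,1/(4\theta)]$ and $\bar x_{j,a}:=\operatorname{av}_{B_a}x_j$. Let $E_j$ consist of the root of tree $j$ and of its nodes with
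$$
\operatorname{av}_{A_v}x_j>\bar x_{j,a(v)}+\frac1{4\theta q}.
$$
This set is deterministic. Lemma 7, applied to $4\theta x_j$, gives $|E_j|\le2kq^3$.

For every node $v$, the variable $\ell_v(Y)$ has mean zero and variance at most $\sum_aw_a^2/m_a\le8\Lambda^2/m_1$. Put $\ell_j^*:=\max_{v\in E_j}\ell_v(Y)$, which is nonnegative because $E_j$ contains the root. Then
$$
\mathbb E[\ell_j^*]\le\sqrt{16kq^3\Lambda^2/m_1}\le1. \tag{16}
$$

By (12) and (13) with $\tau=1$, every level-$a$ node satisfies $g_v(Y)\le w_a(2+\Delta_{j,a,1})$. By (13) with $\tau=\theta$, the level-$a$ nodes outside $E_j$ satisfy
$$
g_v(Y)\le w_a\Big(\theta+\bar x_{j,a}+\frac1{4\theta q}+\Delta_{j,a,\theta}\Big).
$$
Apply Lemma 9, and use (8) to distribute the term $2w_{a(v)}$ over the earlier levels. This gives
$$
F_j(Y)\le\ell_j^*+2+\sum_{a\le k}w_a\Big(\theta+\bar x_{j,a}+\frac1{4\theta q}+\Delta_{j,a,\theta}+\Delta_{j,a,1}\Big).
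$$
Average over $j$ and divide by $w\ge\Lambda$. By (14), (15), and (16),
$$
F(Y)\le\theta+\frac1{4\theta W}+\zeta,\qquad\text{where }\zeta\ge0\text{ and }\ \mathbb E[\zeta]\le\frac3w+\frac1{4\theta q}+\frac2q\le\frac4\Lambda .
$$
The same argument applies to $-Y$. Hence, by (9),
$$
\mathbb E[f(Y)]\le\theta+\frac1{4\theta W}+\frac8\Lambda=\sqrt{\frac2\Lambda}\left(1+O\Big(\frac{\ln^2\Lambda}{\sqrt\Lambda}\Big)\right),
$$
uniformly in $Y$. Since $f$ is positively homogeneous, comparison with (11) gives $C_n\ge\sqrt{\Lambda/2}-O(\ln^2\Lambda)$. ∎

### Proof of Corollary 5

For $x\in\{-1,1\}^d$, let $\mu_x$ be uniform on $\{x,-x\}$. Let $\eta$ be the sign of $x\cdot\varepsilon$, with ties broken by an independent fair coin. By symmetry, $\mathbb E[\kappa_d\,\varepsilon\,|\,\eta]=\eta x$. So, for every convex $\phi$,
$$
\tfrac12\big(\phi(x)+\phi(-x)\big)\le\mathbb E[\phi(\kappa_d\,\varepsilon)].
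$$
The left-hand side is convex in $x$, so the inequality extends to all $x\in[-1,1]^d$. Thus the distribution of $\kappa_d\,\varepsilon$ is a majorant of $\mathcal P$.

Now let $X$ be any zero-mean vector in $[-1,1]^d$, and let $X'$ be an independent copy. Then $\mathbb E[\phi(X)]\le\mathbb E[\phi(X-X')]$, and $X-X'$ is symmetric on $[-2,2]^d$. Part 1 follows from Lemma 1.

For part 2, suppose that the distribution of a vector $Y\in[-K,K]^d$ is a majorant of $\mathcal P$. Comparing it with $\mu_x$ gives $d\le\mathbb E|x\cdot Y|$ for every $x\in\{-1,1\}^d$. Average over $x$. The convex function $y\mapsto\mathbb E|\varepsilon\cdot y|$ attains its maximum over $[-K,K]^d$ at a vertex, so $d\le K\,\mathbb E|\varepsilon_1+\dots+\varepsilon_d|$. Hence there is no such majorant for $K<\kappa_d$, and Theorem 2 applies. ∎

## Appendix C. Background

This appendix proves the two known facts used above.

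*Proof of Lemma 1.* Take $Y_1^n$ independent of $\mathcal F_n$. For fixed $z_1^{i-1}$, the function $z\mapsto\mathbb E[f(z_1^{i-1},z,Y_{i+1},\dots,Y_n)]$ is convex. Conditioning on $\mathcal F_{i-1}$ therefore gives
$$
\mathbb E[f(Z_1^i,Y_{i+1},\dots,Y_n)]\le\mathbb E[f(Z_1^{i-1},Y_i,\dots,Y_n)].
$$
Apply this for $i=n,\dots,1$. ∎

*Proof of Lemma 6.* For real variables with equal means, the convex order is equivalent to the ordering of $\mathbb E[(X-t)_+]$ for all $t$ [5, Sec. 3.A]. Define the concave function
$$
H(p):=\min\{\beta p,\ \sqrt{p(1-p)},\ \alpha(1-p)\},\qquad p\in[0,1].
$$
Its three pieces meet at $p_0:=1/(1+\beta^2)$ and $p_1:=\alpha^2/(1+\alpha^2)\ge p_0$. Let $\nu_*$ be the distribution of $X_*:=H'(U)$, where $U$ is uniform on $[0,1]$. Then $X_*\in[-\alpha,\beta]$, $\mathbb E[X_*]=0$, and
$$
\mathbb E[(X_*-t)_+]=\max_{p\in[0,1]}\big(H(p)-tp\big). \tag{17}
$$

Let $X$ belong to the class, and put $p:=\mathbb P(X>t)$. The range constraints, the zero mean, and the Cauchy–Schwarz inequality give $\mathbb E[X\mathbf 1\{X>t\}]\le H(p)$. Hence $\mathbb E[(X-t)_+]\le H(p)-tp$, and $\nu_*$ is a majorant.

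Since $H$ is linear on $[0,p_0]$ and on $[p_1,1]$, the maximum in (17) is attained in $\{0,1\}\cup[p_0,p_1]$. For $p\in\{0,1\}$, every zero-mean $X$ satisfies $\mathbb E[(X-t)_+]\ge H(p)-tp$. For $p\in[p_0,p_1]$, the same inequality holds for the member of the class that equals $\sqrt{(1-p)/p}$ with probability $p$ and $-\sqrt{p/(1-p)}$ otherwise. So every majorant dominates $\nu_*$. Finally,
$$
\mathbb E[X_*^2]=\beta^2p_0+\alpha^2(1-p_1)+\int_{p_0}^{p_1}\Big(\frac1{4p(1-p)}-1\Big)dp=1+\frac12\ln(\alpha\beta). \qquad∎
$$
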